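# A Short Convergence Proof of the Learned Alternating Minimization Algorithm for Dual-domain Sparse-View CT Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for the Learned Alternating Minimization Algorithm (LAMA) of Ding, Zhang, Wang, Ye and Chen. The existing proof computes the Clarke subdifferential of the regularizers, bounds the Lipschitz constant of the smoothed gradient, and then estimates the gradient along the two-block iteration. We show that all three steps can be omitted. Our argument uses one max formula and compactness, and it relies on no result beyond elementary calculus. It also weakens the smoothness hypothesis: the feature maps need only be continuously differentiable.

## 1 Introduction

In sparse-view Computed Tomography (CT), an image must be recovered from too few projections to determine it. Variational models supply the missing information through a regularizer. In the learnable descent algorithm (LDA) [1], the regularizer is the $l_{2,1}$ norm of a neural network, and the resulting nonsmooth nonconvex objective is minimized by a smoothing method. Ding et al. [2] carried this approach to the image and sinogram domains jointly with LAMA. Their main theorem concerns the iterates at which the smoothing factor is reduced. It states that these iterates have an accumulation point and that every such point is Clarke stationary.

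The proof is outlined in [2] and written out in [3]. It rests on three lemmas:

1. An exact formula for the Clarke subdifferential of the regularizer, involving projections onto the column spaces of the network Jacobians.
2. A Lipschitz constant $L_\varepsilon$ for the gradient of the smoothed objective.
3. Convergence of this gradient to zero when the smoothing factor $\varepsilon$ is fixed.

The first two are imported from [1]. The third uses the descent lemma in each block, a bound on the number of backtracking steps, a weighted inequality comparing partial gradients at different points, and a telescoping sum.

Later analyses follow the same route. The two-block framework of [4] repeats the fixed-$\varepsilon$ estimates, and it assumes both that the smoothed gradients are Lipschitz and that their limits are Clarke subgradients. The single-block analysis in [5] again starts from the first two lemmas. These algorithms descend from the smoothing gradient method of X. Chen [6], where the required property of limits of smoothed gradients is called gradient consistency. Burke and Hoheisel [7] established it for convex composite functions using epi-convergence and Attouch's theorem.

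The present work proves the theorem without the three lemmas and without the theory of gradient consistency. We use two observations. First, the steps of LAMA tend to zero, whereas compactness would keep them away from zero if the smoothing factor stopped decreasing. Second, a limit of the dual variables of the smoothing defines a smooth function that touches the objective from below, with zero gradient, at the accumulation point. Stationarity then follows from its definition.

The tools are known. The max formula is Nesterov's [8] and defines the smoothing in [1]. The decreasing energy is the one used in [1, 3]. Arguing against a stalled smoothing factor goes back at least to [6], and treating backtracking by continuity is classical for the Armijo rule [9, Section 1.2]. Passing to the limit in bounded multipliers is also standard; see [10, Theorem 8.2] for a recent instance. Our contribution is to show that these tools alone prove the theorem for LAMA.

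## 2 Learnable Variational Model

Let $Y=(\mathbf x,\mathbf z)\in\mathbb R^n$ collect the image and the full sinogram, and let $\|\cdot\|$ be the Euclidean norm. The model of [2] minimizes

$$
\Phi(Y)=f(\mathbf x,\mathbf z)+R(\mathbf x)+Q(\mathbf z),\qquad
f(\mathbf x,\mathbf z)=\frac12\|\mathbf A\mathbf x-\mathbf z\|^2+\frac\lambda2\|\mathbf P_0\mathbf z-\mathbf s\|^2. \tag{1}
$$

Here $\mathbf A$ is the discrete Radon transform, $\mathbf P_0$ selects the measured views, and $\mathbf s$ is the data. The regularizers are $R(\mathbf x)=\sum_{i=1}^{m_R}\|\mathbf g^R_i(\mathbf x)\|$ and $Q(\mathbf z)=\sum_{j=1}^{m_Q}\|\mathbf g^Q_j(\mathbf z)\|$, where the feature vectors are outputs of convolutional networks with a smoothed ReLU activation. We list all $m=m_R+m_Q$ feature maps as functions $\mathbf g_1,\dots,\mathbf g_m$ of $Y$, so that

$$
\Phi(Y)=f(Y)+\sum_{i=1}^m\|\mathbf g_i(Y)\|. \tag{2}
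$$

The only regularity we use is that $f$ and the $\mathbf g_i$ are continuously differentiable ($C^1$). In particular, $\Phi$ is locally Lipschitz.

## 3 The Learned Alternating Minimization Algorithm

We recall the three stages of LAMA [2]. Fix $\varepsilon_0,\eta,\sigma>0$ and $\bar\alpha,\bar\beta,\delta,\rho,\gamma\in(0,1)$.

The first stage replaces each norm in (2) by the Huber function

$$
h_\varepsilon(\mathbf y)=\begin{cases}\|\mathbf y\|^2/(2\varepsilon),&\|\mathbf y\|\le\varepsilon,\\ \|\mathbf y\|-\varepsilon/2,&\|\mathbf y\|>\varepsilon,\end{cases}
\qquad\text{with}\qquad
\nabla h_\varepsilon(\mathbf y)=\frac{\mathbf y}{\max\{\varepsilon,\|\mathbf y\|\}}. \tag{3}
$$

This gives $C^1$ functions $R_\varepsilon$, $Q_\varepsilon$ and $\Phi_\varepsilon=f+R_\varepsilon+Q_\varepsilon$.

The second stage computes $Y_{k+1}$ from $Y_k=(\mathbf x_k,\mathbf z_k)$ with $\varepsilon=\varepsilon_k$. Using learned step sizes $\alpha_k,\hat\alpha_k,\beta_k,\hat\beta_k$, it forms a candidate $U=(\mathbf u^{\mathbf x},\mathbf u^{\mathbf z})$ by

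$$
\begin{aligned}
\mathbf b&=\mathbf z_k-\alpha_k\nabla_{\mathbf z}f(\mathbf x_k,\mathbf z_k),&\qquad \mathbf u^{\mathbf z}&=\mathbf b-\hat\alpha_k\nabla Q_\varepsilon(\mathbf b),\\
\mathbf c&=\mathbf x_k-\beta_k\nabla_{\mathbf x}f(\mathbf x_k,\mathbf u^{\mathbf z}),& \mathbf u^{\mathbf x}&=\mathbf c-\hat\beta_k\nabla R_\varepsilon(\mathbf c).
\end{aligned} \tag{4}
$$

It takes the *residual step* $Y_{k+1}=U$ if both Energy Descent Conditions hold:

$$
\Phi_\varepsilon(U)-\Phi_\varepsilon(Y_k)\le-\eta\|U-Y_k\|^2, \tag{5a}
$$

$$
\eta\|\nabla\Phi_\varepsilon(Y_k)\|\le\|\mathbf u^{\mathbf x}-\mathbf x_k\|+\|\mathbf u^{\mathbf z}-\mathbf z_k\|. \tag{5b}
$$

Otherwise it takes a *block coordinate descent (BCD) step* from $Y=Y_k$. For a point $Y=(\mathbf x,\mathbf z)$ and a scale $t\in(0,1]$, the trial point $V=(\mathbf v^{\mathbf x},\mathbf v^{\mathbf z})$ is

$$
\mathbf v^{\mathbf z}=\mathbf z-t\bar\alpha\nabla_{\mathbf z}\Phi_\varepsilon(\mathbf x,\mathbf z),\qquad
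\mathbf v^{\mathbf x}=\mathbf x-t\bar\beta\nabla_{\mathbf x}\Phi_\varepsilon(\mathbf x,\mathbf v^{\mathbf z}). \tag{6}
$$

The line search replaces $t$ by $\rho t$ until

$$
\Phi_\varepsilon(V)-\Phi_\varepsilon(Y)\le-\delta\|V-Y\|^2, \tag{7}
$$

and then sets $Y_{k+1}=V$. Initially $t=1$. The pseudocode in [2] carries $t$ over between iterations, while the proof there resets it to $1$. Our proof covers both conventions.

The third stage tests the *reduction criterion*

$$
\|\nabla\Phi_{\varepsilon_k}(Y_{k+1})\|<\sigma\gamma\varepsilon_k. \tag{8}
$$

It sets $\varepsilon_{k+1}=\gamma\varepsilon_k$ if (8) holds, and $\varepsilon_{k+1}=\varepsilon_k$ otherwise. No stopping rule is applied, which is the case $\varepsilon_{tol}=0$ of [2].

## 4 Convergence Analysis

We use the same notion of stationarity as [2].

**Definition 1** (Clarke subdifferential). For a locally Lipschitz function $F:\mathbb R^n\to\mathbb R$, the set $\partial^cF(Y)$ consists of all $G\in\mathbb R^n$ such that

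$$
\langle G,H\rangle\le\limsup_{Y'\to Y,\ r\downarrow0}\frac{F(Y'+rH)-F(Y')}{r}\qquad\text{for all }H\in\mathbb R^n.
$$

**Definition 2** (Clarke stationary point). We call $Y$ Clarke stationary for $F$ when $0\in\partial^cF(Y)$.

**Theorem 1.** *Let $f$ and $\mathbf g_1,\dots,\mathbf g_m$ be $C^1$, and run LAMA with any $Y_0$, any $\varepsilon_0>0$ and any step sizes in (4). Then every line search terminates. Let $k_1<k_2<\cdots$ be the iterations at which (8) holds, and put $\tilde Y_l=Y_{k_l+1}$.*

*(i) If $\Phi$ is coercive, then the sequence $\{\tilde Y_l\}$ is infinite and bounded, so it has an accumulation point.*

*(ii) Every accumulation point of $\{\tilde Y_l\}$ is a Clarke stationary point of $\Phi$.*

The complete proof is in the Supplementary Materials below.

**Remark** (Hypotheses). Theorem 1 contains the theorem proved in [2, 3]. Those proofs also use that the Jacobians of the $\mathbf g_i$ are bounded and Lipschitz, which we do not need.

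Coercivity means that $\Phi(Y)\to\infty$ as $\|Y\|\to\infty$. It is not printed in the statement in [2], but it is a hypothesis of that result. The proof there refers to [1, Theorem 3.6], for which coercivity is the standing Assumption (A3), and the full proof in [3] invokes it explicitly. Like those proofs, ours does not give existence of an accumulation point for noncoercive $\Phi$.

The smoothness assumptions of [2, 3] cannot replace coercivity. Take scalar $x,z$, with $\mathbf A=1$, $\mathbf P_0=0$, $\mathbf s=0$ and $\mathbf g^Q=0$. Let $\mathbf g^R(x)=\log(1+e^x)$, a different smoothing of ReLU whose derivative is also bounded and Lipschitz. Then $\Phi=\frac12(x-z)^2+\log(1+e^x)$ is smooth and $\partial_x\Phi+\partial_z\Phi>0$ everywhere. Hence $\Phi$ has no stationary point, and by (ii) the sequence $\{\tilde Y_l\}$ has no accumulation point.

## 5 Conclusion

We have derived the convergence theorem for LAMA from the max formula for the Huber function and the continuity of the BCD trial step. The proof computes no subdifferential and no Lipschitz constant, so it applies to any $C^1$ feature network and data term. The quantitative estimates of earlier work remain useful for iteration bounds such as those in [1, 4, 5], but the convergence theorem does not depend on them.

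## References

1. Y. Chen, H. Liu, X. Ye, and Q. Zhang. Learnable descent algorithm for nonsmooth nonconvex image reconstruction. *SIAM Journal on Imaging Sciences*, 14(4):1532–1564, 2021.
2. C. Ding, Q. Zhang, G. Wang, X. Ye, and Y. Chen. Learned alternating minimization algorithm for dual-domain sparse-view CT reconstruction. arXiv:2306.02644, 2023.
3. C. Ding, Q. Zhang, G. Wang, X. Ye, and Y. Chen. LAMA-Net: A convergent network architecture for dual-domain reconstruction. arXiv:2507.22316, 2025.
4. Y. Chen, L. Liu, and L. Zhang. A learned proximal alternating minimization algorithm and its induced network for a class of two-block nonconvex and nonsmooth optimization. *Journal of Scientific Computing*, 103:56, 2025.
5. Y. Chen, C. Ding, and X. Ye. Transferable optimization network for cross-domain image reconstruction. arXiv:2603.07831, 2026.
6. X. Chen. Smoothing methods for nonsmooth, nonconvex minimization. *Mathematical Programming*, 134:71–99, 2012.
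7. J. V. Burke and T. Hoheisel. Epi-convergent smoothing with applications to convex composite functions. arXiv:1208.6591, 2012.
8. Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.
9. D. P. Bertsekas. *Nonlinear Programming*, 2nd edition. Athena Scientific, 1999.
10. W. Zhao. Preconditioned three-term conjugate gradient framework for nonconvex finite minimax problems. arXiv:2609.13754, 2026.

## Supplementary Materials

We prove two lemmas and then Theorem 1. Let $\mathcal B$ be the compact set of all $\mathbf w=(\mathbf w_1,\dots,\mathbf w_m)$ such that $\mathbf w_i$ has the dimension of $\mathbf g_i$ and $\|\mathbf w_i\|\le1$. Define

$$
L(Y,\mathbf w)=f(Y)+\sum_{i=1}^m\langle\mathbf w_i,\mathbf g_i(Y)\rangle,\qquad
\Psi_\varepsilon(Y)=\Phi_\varepsilon(Y)+\frac{m\varepsilon}{2}.
$$

Both $L$ and $\nabla_YL$ are continuous in $(Y,\mathbf w)$. By the Cauchy–Schwarz inequality, $\Phi(Y)=\max_{\mathbf w\in\mathcal B}L(Y,\mathbf w)$.

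**Lemma 1.** *For every $Y$ and $\varepsilon>0$,*

$$
\Psi_\varepsilon(Y)=\max_{\mathbf w\in\mathcal B}\Big\{L(Y,\mathbf w)+\frac\varepsilon2\big(m-\|\mathbf w\|^2\big)\Big\}, \tag{9}
$$

*and the maximizer $\mathbf w$ satisfies $\nabla_YL(Y,\mathbf w)=\nabla\Phi_\varepsilon(Y)$. Moreover, $\Psi_\varepsilon\ge\Phi$, and $\Psi_\varepsilon$ is nondecreasing in $\varepsilon$.*

**Proof.** The maximization separates over $i$. Completing the square shows that $\langle\mathbf w_i,\mathbf g_i(Y)\rangle-\frac\varepsilon2\|\mathbf w_i\|^2$ is largest at the point of the unit ball nearest to $\mathbf g_i(Y)/\varepsilon$. By (3), this point is $\nabla h_\varepsilon(\mathbf g_i(Y))$, and the value there is $h_\varepsilon(\mathbf g_i(Y))$. This proves (9), and the chain rule gives the gradient identity. The last two claims follow from (9), because $m-\|\mathbf w\|^2\ge0$ on $\mathcal B$. ∎

**Lemma 2.** *Fix $\varepsilon>0$, and let $K$ be a nonempty compact set on which $\nabla\Phi_\varepsilon$ has no zero. There are $\mu,\tau>0$ such that, for all $Y\in K$ and $t\in(0,1]$, the trial point (6) satisfies $\|V-Y\|\ge\mu t$, and it satisfies (7) whenever $t\le\tau$.*

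**Proof.** We have $V=Y-tD$, where

$$
D=D(Y,t)=\big(\bar\beta\nabla_{\mathbf x}\Phi_\varepsilon(\mathbf x,\mathbf v^{\mathbf z}),\ \bar\alpha\nabla_{\mathbf z}\Phi_\varepsilon(\mathbf x,\mathbf z)\big)
$$

is continuous on the compact set $K\times[0,1]$. If the second block of $D$ vanishes, then $\mathbf v^{\mathbf z}=\mathbf z$, so the first block is $\bar\beta\nabla_{\mathbf x}\Phi_\varepsilon(Y)$, which is nonzero because $\nabla\Phi_\varepsilon(Y)\neq0$. Thus $D$ has no zero, and we take $\mu=\min\|D\|>0$.

By the fundamental theorem of calculus, for $t>0$ condition (7) is equivalent to

$$
q(Y,t):=\int_0^1\langle\nabla\Phi_\varepsilon(Y-\theta tD),D\rangle\,d\theta-\delta t\|D\|^2\ge0.
$$

The function $q$ is continuous, hence uniformly continuous, on $K\times[0,1]$. Also,

$$
q(Y,0)=\bar\beta\|\nabla_{\mathbf x}\Phi_\varepsilon(Y)\|^2+\bar\alpha\|\nabla_{\mathbf z}\Phi_\varepsilon(Y)\|^2
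$$

has a positive minimum on $K$. Therefore $q>0$ on $K\times[0,\tau]$ for some $\tau>0$. ∎

**Proof of Theorem 1.** If $\nabla\Phi_{\varepsilon_k}(Y_k)=0$, then $V=Y_k$ satisfies (7). Otherwise Lemma 2 applies with $K=\{Y_k\}$. In both cases the line search terminates.

*(i)* Put $E_k=\Psi_{\varepsilon_k}(Y_k)$. Every step satisfies (5a) or (7), and $\varepsilon_{k+1}\le\varepsilon_k$. Hence Lemma 1 gives

$$
\Phi(Y_{k+1})\le E_{k+1}\le\Psi_{\varepsilon_k}(Y_{k+1})\le E_k-\min\{\eta,\delta\}\,\|Y_{k+1}-Y_k\|^2. \tag{10}
$$

All iterates therefore lie in $S=\{Y:\Phi(Y)\le E_0\}$, which is compact by coercivity. The sequence $E_k$ is nonincreasing and bounded below by $\min_S\Phi$, so (10) also gives $\|Y_{k+1}-Y_k\|\to0$.

Suppose that (8) holds only finitely often. Then there are $N$ and $\varepsilon>0$ such that, for all $k\ge N$, we have $\varepsilon_k=\varepsilon$ and

$$
Y_k\in K:=\{Y\in S:\|\nabla\Phi_\varepsilon(Y)\|\ge\sigma\gamma\varepsilon\}.
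$$

Take $\mu,\tau$ from Lemma 2 for this compact set, and let $t_N$ be the value of $t$ on entering iteration $N$. From then on, $t$ is decreased only when it exceeds $\tau$, so it never falls below $t_*=\min\{t_N,\rho\tau\}$. Thus, for $k\ge N$, every BCD step has length at least $\mu t_*$. By (5b), every residual step has length at least $\eta\sigma\gamma\varepsilon/2$. This contradicts $\|Y_{k+1}-Y_k\|\to0$. Hence $\{\tilde Y_l\}$ is an infinite sequence in the compact set $S$.

*(ii)* Let $\bar Y$ be an accumulation point of $\{\tilde Y_l\}$. The sequence is then infinite, and $\varepsilon_{k_l}=\gamma^{l-1}\varepsilon_0\to0$. Let $\mathbf w^l$ be the maximizer in (9) for $Y=\tilde Y_l$ and $\varepsilon=\varepsilon_{k_l}$. By (8) and Lemma 1,

$$
\|\nabla_YL(\tilde Y_l,\mathbf w^l)\|<\sigma\gamma\varepsilon_{k_l},\qquad
\Phi(\tilde Y_l)\le\Psi_{\varepsilon_{k_l}}(\tilde Y_l)\le L(\tilde Y_l,\mathbf w^l)+\frac{m\varepsilon_{k_l}}2.
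$$

Pass to a subsequence along which $\tilde Y_l\to\bar Y$ and $\mathbf w^l\to\bar{\mathbf w}\in\mathcal B$. In the limit, $\nabla_YL(\bar Y,\bar{\mathbf w})=0$ and $\Phi(\bar Y)\le L(\bar Y,\bar{\mathbf w})$. Since $\Phi\ge L(\cdot,\bar{\mathbf w})$ everywhere, every $H\in\mathbb R^n$ satisfies

$$
\frac{\Phi(\bar Y+rH)-\Phi(\bar Y)}r\ \ge\ \frac{L(\bar Y+rH,\bar{\mathbf w})-L(\bar Y,\bar{\mathbf w})}r\ \longrightarrow\ 0\qquad(r\downarrow0).
$$

Taking $Y'=\bar Y$ in Definition 1 shows that the upper limit there is nonnegative for every $H$. Hence $0\in\partial^c\Phi(\bar Y)$. ∎
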